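# Fast to Train, Slow to Decode: Oblivious Decoding of Causal Linear Layers Has Memory-Traffic Exponent $3/\omega$

Claude

*Autonomous unpublished manuscript*

## Abstract

Moreno, Mei and Walters found that causal masking erased the gains of their fast Toeplitz layer. We ask what causality costs for an arbitrary layer that is linear in its input and polynomial in its weights. Suppose such a layer is causal and can be applied to a whole sequence, as in training, with $s$ operations, where $s$ is at least the input size. We prove that it can be decoded token by token with $s^{3/\omega}$ bits of memory traffic, up to logarithmic factors in the size, degree and accuracy. Here $\omega$ is the exponent of matrix multiplication. Our decoders are oblivious, meaning that their addresses are fixed in advance, and their computation is not charged. In this model the exponent $3/\omega$ is optimal. The worst-case gap between training and decoding therefore determines $\omega$ and is determined by it. The proof extracts a large matrix product from every layer whose weights are expensive to decode. We also show that masking a bidirectional layer on $n$ scalar tokens can force online circuits of size $\Theta(n\sqrt s)$, for $4n\le s\le n^2$, whatever the value of $\omega$.

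## 1 Introduction

An autoregressive model runs in two modes. During training the whole sequence is available, and the main cost is arithmetic. During decoding each output is needed before the next input exists, and the main cost is often moving weights and activations to and from memory [7].

Toeplitz neural networks (TNNs) [2] mix tokens by convolution. Moreno, Mei and Walters [1] accelerated bidirectional TNNs with structured kernel interpolation (SKI) [3]. They reported that a causal mask removed the benefit, and they designed a separate causal model around the Hilbert transform. Monarch Mixer [5] also needed its own causal construction. Flash Inference [6] turns fast training into fast decoding when every tile of the mixing matrix has a fast algorithm. These results concern particular structures. They leave a general question open: if all we know is that a causal layer is fast to train, how expensive can it be to decode?

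One source of a gap is familiar. Apply the same $b\times b$ weight matrix to $b$ successive vectors. Training is a single matrix product and takes $s=b^{\omega+o(1)}$ operations. Decoding loads the matrix $b$ times, and so moves $b^3=s^{3/\omega-o(1)}$ numbers. But a layer can share weights across time in far more intricate ways, with each stretch of the sequence seeing a different nonlinear function of them. In this paper we show that, for layers linear in their input and polynomial in their weights, no form of sharing gives a larger exponent.

We make three contributions. Throughout, traffic is measured for oblivious decoders with free computation. 1) We introduce the *reload number* of a layer. It determines the traffic at high precision, up to a logarithmic factor and an additive input-size term. 2) We prove that every causal layer contains a matrix product whose volume is its reload number, up to logarithmic factors. This gives the exact worst-case exponent $3/\omega$, and its analogue for other ratios of length, width and training cost. 3) We determine the worst-case online cost of masking a bidirectional layer, and show that SKI is not a hard case for masking. Section 2 covers related work and Section 3 sets up the model. Section 4 states the results, Section 5 returns to TNNs, and Section 6 concludes.

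## 2 Related

The closest work on sequence models is [1, 5, 6], together with the cumulative-sum mask for linear attention [4]. Our decoder uses the binary tiling of Fischer and Stockmeyer [8], which also underlies [6, 9]. Clifford and Jalsenius [10] determined the cell-probe cost of online convolution, with that tiling giving the upper bound. We add a compression of the weights of each tile.

The hard examples for decoding rest on known ideas. Parameter counting for matrix-vector products is classical [11]. Square-root trade-offs appear in dynamic algebraic algorithms [12, 13], and the contrast between online and batched products motivates the conjecture of [14]. Data-dependent addresses can help in the Boolean version of that problem [15], so obliviousness is a real restriction on our lower bound. The new part of our main theorem is the upper bound for all layers. We know of no earlier general bound below the elementary exponent $3/2$.

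Also related are constructions of matrix products from tensors whose blocks share one set of variables, beginning with Strassen [16] and including [17]. The root-of-unity and quadratic-weight degeneration in Lemma 5 is not ours. We recall it from OpenAI's proof that $\omega\le 9/4$ [18], and we prove the version we need in full. Lemma 4 adapts the Borel-fixed argument from the theory of generic initial ideals. Lemma 1 is a covering estimate of a familiar kind [24], for which we give a short proof.

## 3 Modeling Approach

Section 3.1 defines layers and their two costs. Section 3.2 gives a decoder for an arbitrary causal layer.

### 3.1 Preliminaries: Layers, Training and Decoding

A sequence has $n$ tokens $x_1,\dots,x_n\in\mathbb R^d$, stacked into $x\in\mathbb R^N$ with $N=nd$. We write $\log$ for the base 2 logarithm and put $\lambda=1+\log N$.

**Definition 1.** A **layer** of degree $\Delta\ge1$ is a matrix $M(\theta)\in\mathbb R^{N\times N}$ whose entries are polynomials of degree at most $\Delta$ in $\theta\in\mathbb R^p$. The weights range over a nonempty open set $\Theta$ on which $\|M(\theta)\|_2\le1$. The layer is **causal** if its $d\times d$ block $(i,j)$ vanishes identically whenever $j>i$.

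This covers Toeplitz and SKI layers, time-invariant state space layers, and products of sparse or block-diagonal factors. If a network generates the kernel, as in a TNN, we take the kernel values as $\theta$.

A *linear circuit* is a directed acyclic graph with a complex weight on each wire. Each gate outputs the weighted sum of its incoming values.

**Definition 2.** The **training cost** of a layer is the least $s$ such that every $M(\theta)$, $\theta\in\Theta$, has a linear circuit with at most $s$ wires.

This is the cost of one forward pass over a known sequence. The circuit may depend on $\theta$ in any way, and it may use future tokens as long as they cancel.

**Definition 3.** An **oblivious decoder** has a memory of bits, initialized to an arbitrary function of $\theta$. At step $t$ it receives $x_t$, reads some bits, outputs $\hat y_t$ and writes some bits. The addresses depend only on $t$. The output and the written values are arbitrary functions of $t$, $x_t$ and the bits read at that step. The decoder has error $\varepsilon$ if
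$$\|\hat y-M(\theta)x\|_2\le\varepsilon\qquad\text{for all }\theta\in\Theta,\ \|x\|_2\le1 .$$
The **traffic** $Q_\varepsilon(M)$ is the least total number of bits read and written by such a decoder.

This is the cell-probe model with non-adaptive addresses. The program may depend on the architecture but not on $\theta$, and nothing survives between steps outside the memory. We assume $0<\varepsilon\le1/4$.

### 3.2 A Decoder for Any Causal Layer

For an interval $I$ of tokens, let $M_I(\theta)$ be the diagonal block of $M(\theta)$ on $I$. Let $p_I$ be the maximum rank of the Jacobian of $\theta\mapsto M_I(\theta)$. It counts the independent weights that act within $I$.

**Definition 4.** The **reload number** is
$$D(M)=\max\sum_{I\in\mathcal P}p_I,$$
where $\mathcal P$ ranges over collections of disjoint intervals.

Form a balanced binary tree of intervals with the tokens as leaves. An internal node $I$ has left child $I'$ and right child $I''$. Put $\delta=\varepsilon/(3N^2)$. For each node fix a codebook: a maximal subset of $M_I(\Theta)$ with pairwise Frobenius distances greater than $\delta$. Rounding below is toward zero, to multiples of $\delta$.

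> **Algorithm 1: Tiled Decoding with Compressed Weights**
>
> **Preprocess.** For each node $I$, store the index of a codeword $\hat M_I$ within $\delta$ of $M_I(\theta)$.
>
> **For** $t=1,\dots,n$:
> 1. Round $x_t$ to $\hat x_t$ and write it.
> 2. Read the index of $\hat M_{\{t\}}$. Read the part $z_{I,t}$ of $z_I$ for each node $I$ with $t\in I''$.
> 3. Output $\hat y_t=\hat M_{\{t\}}\hat x_t+\sum_I z_{I,t}$.
> 4. If $t$ is the last token of some $I'$, read $\hat x_{I'}$ and the index of $\hat M_I$. Round and write $z_I=\hat M_I[I'',I']\,\hat x_{I'}$.

## 4 Theory

We first state the main result. Sections 4.1 and 4.2 give its two ingredients, and Section 4.3 treats masks. The letter $C$ denotes an absolute constant.

**Theorem 1.**

(a) *Every causal layer of degree $\Delta$ and training cost $s$ satisfies*
$$Q_\varepsilon(M)\le C\,\big(N+s^{3/\omega}\big)\,\lambda^3\log(2N\Delta/\varepsilon).$$

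(b) *For every $\eta>0$ and all sufficiently large $n$, some causal layer with $d=\Delta=1$ and training cost at most $n$ has $Q_{1/4}(M)\ge n^{3/\omega-\eta}$.*

*Proof.* See Appendix C.

By [18], the exponent $3/\omega$ is at least $4/3$. It equals $3/2$ exactly when $\omega=2$. Part (a) thus improves on the exponent $3/2$ whenever any improvement is possible.

### 4.1 The Reload Number Determines Traffic

**Theorem 2.** *For every causal layer there is a constant $C_M$, independent of $\varepsilon$, such that*
$$D(M)\log(1/\varepsilon)-C_M\ \le\ Q_\varepsilon(M)\ \le\ C\,(D(M)+N)\,\lambda\log(2N\Delta/\varepsilon).$$
*Algorithm 1 attains the upper bound.*

*Proof.* See Appendix A.

### 4.2 Reloading Implies Matrix Multiplication

Write $\langle a,c,k\rangle$ for the trilinear form $\sum_{u=1}^k y_u^\top Ax_u$, where $A$ is an $a\times c$ matrix of variables. It represents the product of an $a\times c$ and a $c\times k$ matrix. A form has *rank* at most $R$ if it is a sum of $R$ products of three complex linear forms, one in each group of variables. It has *border rank* at most $R$ if it is a limit of such forms. Let $\omega(\alpha,\beta,\kappa)$ be the exponent of multiplying an $m^\alpha\times m^\beta$ matrix by an $m^\beta\times m^\kappa$ matrix, so that $\omega=\omega(1,1,1)$.

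**Theorem 3.** *Let a causal layer have training cost $s$ and reload number $D\ge1$. There are positive integers $a,c,k$ with*
$$k\le n,\qquad k\max(a,c)\le N,\qquad ack\ge D/\lambda^2,$$
*such that the direct sum of $k$ copies of $\langle a,c,k\rangle$ has border rank at most $2ks$. Consequently*
$$\omega(\log a,\log c,\log k)\le\log(2s)\qquad\text{and}\qquad D\le\lambda^2(2s)^{3/\omega}.$$

*Proof.* See Appendix B.

The theorem applies to a single finite layer. Any causal layer with $D>\lambda^2$ certifies that $\omega\le3\log(2s)/\log(D/\lambda^2)$. Keeping track of the shape of the product gives the full trade-off.

**Theorem 4.** *Fix $0\le\nu\le\mu\le1$ with $\mu>0$, and define*
$$\gamma(\nu,\mu)=\max\{\alpha+\beta+\kappa:\ \omega(\alpha,\beta,\kappa)\le1,\ \kappa\le\nu,\ \kappa+\max(\alpha,\beta)\le\mu\}$$
*over $\alpha,\beta,\kappa\ge0$. Let $n=\lfloor s^\nu\rfloor$ and $d=\lfloor s^{\mu-\nu}\rfloor$, and let $\Delta$ and $1/\varepsilon$ be at most $s^{O(1)}$. As $s\to\infty$, the largest $Q_\varepsilon(M)$ among causal layers of degree $\Delta$ and training cost at most $s$ is $s^{\gamma(\nu,\mu)+o(1)}$.*

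*Proof.* See Appendix C.

### 4.3 Online Circuits and Causal Masking

Call a linear circuit *online* if its gates have time stamps, no wire goes backward in time, and the inputs and outputs of token $t$ have stamp $t$.

**Proposition 1.** *If every matrix of a causal layer has an online circuit with at most $S$ wires, then $S\ge D(M)$.*

*Proof.* See Appendix D.

The layer we construct for Theorem 1(b) has $D\ge n^{3/\omega-\eta}$, so its gap also holds for arithmetic. Now let $\operatorname{tril}M$ be the lower triangular part of a layer that need not be causal. The norm condition plays no role in the remaining statements.

**Theorem 5.** *Let $d=1$ and $4n\le s\le n^2$. If $M$ has training cost at most $s$, then $\operatorname{tril}M$ has online circuits with $O(n\sqrt s)$ wires. Conversely, some layer $M(A)=WAW^\top$ has training cost at most $s$ and $D(\operatorname{tril}M)\ge n\sqrt s/6$. Here $W$ is fixed and has one nonzero entry per row.*

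*Proof.* See Appendix D.

At $s=4n$, masked layers reach reload exponent $3/2$, while layers that are already causal reach $3/\omega$. The two agree if and only if $\omega=2$.

## 5 Examples

We return to the two constructions of [1], with $d=1$.

### 5.1 SKI

The hard layer of Theorem 5 has the same form $WAW^\top$ as SKI, but its $A$ is unstructured and its tokens keep returning to the same inducing points. In SKI, $A$ is Toeplitz and the tokens visit the inducing points in order.

**Proposition 2.** *Let $A$ be an $r\times r$ Toeplitz matrix, with $2\le r\le n$. Suppose row $i$ of $W$ is supported on the $q$ columns starting at $\ell_i$, where $\ell_1\le\dots\le\ell_n$. Then $\operatorname{tril}(WAW^\top)$ has a linear circuit with $O(q^2(n+r\log r))$ wires and depth $O(\log n)$.*

*Proof.* See Appendix D.

For linear or cubic interpolation, masked SKI therefore has training cost $O(n+r\log r)$. The $nr$ operations counted in [1] belong to the scheme of [4] and can be avoided. We make no claim about running time on a GPU.

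### 5.2 Frequency Domain Layers

Say that a layer *has $R$ multipliers* if $M(\theta)=U\operatorname{diag}(L\theta)V$ for fixed complex matrices $U,L,V$, with a diagonal of length $R$. A Toeplitz layer and its mask both have $2n$ multipliers. This is why [1] can impose causality just by changing the frequency response. General transforms have no such property.

**Proposition 3.** *For $n=2b^3$ with $b$ a positive integer, there is a layer with $n/2$ multipliers whose mask needs at least $n^{4/3}/8$ multipliers, for every choice of transforms.*

*Proof.* See Appendix D.

The fixed transforms in this example need not be fast, so the statement concerns multipliers only.

## 6 Conclusion

For causal layers that are linear in the input and polynomial in the weights, matrix multiplication gives the largest possible exponent relating training arithmetic to oblivious decoding traffic. That exponent is $3/\omega$.

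The result has two limits. Algorithm 1 saves traffic, but its codebooks can be very large and we do not bound its computation. For online arithmetic on scalar tokens, we only place the worst-case exponent between $3/\omega$ and $3/2$. Also, our finite-precision lower bound does not cover data-dependent addresses.

# Appendix

## A Proofs Related to Theorem 2

Lemma 1 bounds the size of the codebooks. Lemma 2 shows that a decoder must identify each diagonal block while it is inside that block.

**Lemma 1.** *Let $F:\mathbb R^p\to\mathbb R^m$ be a polynomial map of degree at most $\Delta$ whose Jacobian has maximum rank $r\ge1$. Suppose $K$ points of $F(\mathbb R^p)$ have Euclidean norm at most $B$ and pairwise distances greater than $\delta$, where $0<\delta\le B$. Then*
$$K\le(22\,r\Delta B^2/\delta^2)^{2r}.$$

*Proof.* Choose $\theta_0$ where the rank is $r$. Choose an $r$-dimensional affine subspace through $\theta_0$ on which the restriction $G$ of $F$ still has rank $r$ at $\theta_0$. By the constant rank theorem, $F$ maps a neighborhood of $\theta_0$ into an $r$-dimensional manifold. The image of $G$ contains a neighborhood of $F(\theta_0)$ in this manifold. So if a polynomial $P$ satisfies $P\circ G\equiv0$, then $P\circ F$ vanishes near $\theta_0$, and hence everywhere.

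We may assume $K\ge3$. Put $j=\lceil4(B/\delta)^2\ln K\rceil$. For each of the $K$ points $u$ define
$$P_u(v)=\Big(1-\frac{\|v-u\|^2}{4B^2}\Big)^j .$$
Then $P_u(u)=1$, and $0\le P_u(v)\le1/K$ at each other point $v$. The matrix $(P_u(v))$ is strictly diagonally dominant, so the $P_u\circ F$ are linearly independent. By the first paragraph, so are the $P_u\circ G$. These have $r$ variables and degree at most $2j\Delta$. Hence
$$K\le(2j\Delta+1)^r\le\big(11\Delta(B/\delta)^2\ln K\big)^r .$$
Substituting $\ln K\le2rK^{1/(2r)}$ gives the claim. ∎

**Lemma 2.** *Suppose $M_I(\Theta)$ contains $K$ matrices at pairwise spectral distance greater than $2\varepsilon$. Then every oblivious decoder with error $\varepsilon$ reads at least $\log K$ bits during $I$.*

*Proof.* Use inputs supported on $I$. The memory just before $I$ then depends only on $\theta$. By induction over the steps, the outputs during $I$ are determined by $x_I$ and by the contents, just before $I$, of the addresses read during $I$. If $\theta$ and $\theta'$ give the same contents, then
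$$\|(M_I(\theta)-M_I(\theta'))x_I\|_2\le2\varepsilon$$
for every unit vector $x_I$. The $K$ matrices therefore give $K$ different contents. ∎

*Proof of Theorem 2.* The Jacobian of $M_I$ has rank $p_I$ on a dense open set, so $M_I(\Theta)$ contains a smooth manifold of dimension $p_I$. It therefore contains at least $c_I\varepsilon^{-p_I}$ matrices at pairwise distance greater than $2\varepsilon$, for some $c_I>0$. Apply Lemma 2 to each interval of a collection attaining $D(M)$. The number of reads in an interval does not depend on the input or the weights, so these bounds add. This proves the lower bound.

Next we bound the error of Algorithm 1. The leaves and the tiles $I''\times I'$ partition the causal part of the matrix into $2n-1$ pieces. The matrix $\hat M$ assembled from the codewords thus satisfies $\|\hat M-M\|_2\le\delta\sqrt{2n}$. Also $\|\hat x\|_2\le1$ and $\|\hat x-x\|_2\le\delta\sqrt N$. Each output coordinate includes at most $h=\lceil\log n\rceil$ rounded terms. Hence
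$$\|\hat y-Mx\|_2\le\delta\sqrt{2n}+\delta\sqrt N+h\delta\sqrt N\le3N^2\delta=\varepsilon .$$

Finally we count traffic. All addresses depend only on $t$. Each codeword has spectral norm at most 1, so all stored activations lie in $[-1,1]$. The algorithm moves $O(N\lambda)$ of them, each with $O(\log(1/\delta))$ bits.

Each index is read once. If $p_I=0$, then $M_I$ is constant and its index is empty. Otherwise Lemma 1, with $B=\sqrt N$ and $r=p_I\le N^2$, bounds its length by $O(p_I\log(2N\Delta/\varepsilon))$. The nodes at one depth are disjoint intervals, so their $p_I$ sum to at most $D(M)$. There are $O(\lambda)$ depths. ∎

## B Proofs Related to Theorem 3

We linearize the layer in its weights, find a full rectangle of free weights in each diagonal block, and then separate the blocks. We use two standard facts about matrix multiplication.

**Fact 1** [20]. The function $\omega(\alpha,\beta,\kappa)$ is continuous and positively homogeneous. It is at least $(\alpha+\beta+\kappa)\omega/3$, and $\omega(\alpha,0,0)=\alpha$. Multiplying any fixed $\lfloor m^\alpha\rfloor\times\lfloor m^\beta\rfloor$ matrix by $\lfloor m^\kappa\rfloor$ vectors has a linear circuit with at most $m^{\omega(\alpha,\beta,\kappa)+o(1)}$ wires, uniformly in the matrix.

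**Fact 2** (asymptotic sum inequality [19, 20, 21]). If the direct sum of $q$ copies of $\langle a,c,k\rangle$ has border rank at most $R$, then $q\cdot2^{\omega(\log a,\log c,\log k)}\le R$.

Border rank is subadditive, and it does not increase under limits or under linear substitutions within each group of variables.

**Lemma 3.** *Let a causal layer have training cost $s$. There is a linear map $J:\mathbb C^p\to\mathbb C^{N\times N}$ such that:*

1. *every $J(z)$ is block lower triangular;*
2. *for every interval $I$, the diagonal blocks $J_I(z)$ form a space of dimension $p_I$;*
3. *the form $y^\top J(z)x$ has rank at most $s$.*

*Proof.* After deleting isolated internal gates and relabeling, there are finitely many circuit graphs with at most $s$ wires. For a graph $G$ with wire weights $w$, let $\Phi_G(w)$ be the matrix it computes. Its entries are sums over paths of products of weights.

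The sets $\{\theta:M(\theta)\in\operatorname{im}\Phi_G\}$ are semialgebraic and cover $\Theta$, so one of them contains an open ball. By semialgebraic choice, there is a semialgebraic map $w(\theta)$ on this ball with $M(\theta)=\Phi_G(w(\theta))$. A semialgebraic map is $C^1$ on a dense open subset (for both facts see [22, Chapters 6 and 7]). Each Jacobian of an $M_I$ also has its maximum rank on a dense open set. Choose $\theta_0$ in all of these sets, and let $J$ be the derivative of $M$ at $\theta_0$, extended complex-linearly. This gives 1 and 2.

A path uses a wire $e$ at most once. Splitting the paths at $e$ gives $\partial\Phi_G/\partial w_e=u_ev_e^\top$. Here $v_e$ sums the paths from the inputs to the tail of $e$, and $u_e$ sums the paths from its head to the outputs. By the chain rule,
$$J(z)=\sum_e\ell_e(z)\,u_ev_e^\top\tag{1}$$
for linear forms $\ell_e$. This gives 3. ∎

For a subspace $V\subseteq\mathbb C^{m\times m}$, let $Y(V)$ be the set of pairs $(a,c)\in\{1,\dots,m\}^2$ for which
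$$PVQ=\mathbb C^{a\times c}\quad\text{for some }P\in\mathbb C^{a\times m},\ Q\in\mathbb C^{m\times c}.$$
Deleting rows of $P$ or columns of $Q$ shows that $Y(V)$ is closed under decreasing either coordinate.

**Lemma 4.** $|Y(V)|\ge\dim V$.

*Proof.* The group $GL_m\times GL_m$ acts on the Grassmannian by $V\mapsto PVQ^\top$. The closure of the orbit of $V$ is a projective variety. It is preserved by the connected solvable subgroup of pairs of upper triangular matrices. By Borel's fixed point theorem [23, Theorem 10.4], it contains a subspace $V_0$ fixed by this subgroup.

Pairs of diagonal matrices act on the matrix units $E_{ij}$ by distinct characters. So $V_0$ is spanned by the units indexed by some set $Y_0$ with $|Y_0|=\dim V$. Invariance under elementary upper triangular matrices shows that $Y_0$ is closed under decreasing either coordinate.

Let $(a,c)\in Y_0$. Taking the top left $a\times c$ corner maps $V_0$ onto $\mathbb C^{a\times c}$. This is an open condition on the subspace, so it also holds at some point of the orbit of $V$. Thus $Y_0\subseteq Y(V)$. ∎

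The weights that control one rectangle also affect the others. The next lemma removes this interference. Its second step is the degeneration credited in Section 2.

**Lemma 5.** *Let $J$ be as in Lemma 3. Let $I_1,\dots,I_k$ be disjoint intervals with $(a,c)\in Y(J_{I_t}(\mathbb C^p))$ for every $t$. Then the direct sum of $k$ copies of $\langle a,c,k\rangle$ has border rank at most $2ks$.*

*Proof.* Number the intervals from left to right. Choose $P_t,Q_t$ as in the definition of $Y$, and extend them by zeros outside $I_t$. Put
$$B_t(z)=P_tJ(z)Q_t .$$
This map is onto $\mathbb C^{a\times c}$, so it has a linear right inverse $Z_t$. By causality, $P_{t'}J(z)Q_t=0$ for $t'<t$. Therefore
$$\lim_{\xi\to0}\Big(\sum_t\xi^{t}P_t^\top y_t\Big)^{\!\top}J(z)\Big(\sum_t\xi^{-t}Q_tx_t\Big)=\sum_{t=1}^k y_t^\top B_t(z)x_t .\tag{2}$$
The form on the right has border rank at most $s$.

Introduce new variables $A_g\in\mathbb C^{a\times c}$, $x_{t,u}\in\mathbb C^c$ and $y_{t,v}\in\mathbb C^a$, with all indices in $\{1,\dots,k\}$. Let $\zeta$ be a primitive $2k$-th root of unity and let $\xi\ne0$. For each $j=0,\dots,2k-1$, substitute
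$$z=\sum_g\zeta^{jg}\xi^{g^2}Z_g(A_g),\qquad x_t=\sum_u\zeta^{j(u-t)}\xi^{2tu-t^2}x_{t,u},\qquad y_t=\sum_v\zeta^{-jv}\xi^{-2tv}y_{t,v}$$
into the right side of (2). The average of the resulting $2k$ forms has border rank at most $2ks$.

Averaging keeps exactly the terms with $g+u-t-v\equiv0\pmod{2k}$. Since $|g+u-t-v|\le2k-2$, these are the terms with $u-v=t-g$. Their exponent of $\xi$ is
$$g^2+2t(u-v)-t^2=(t-g)^2 .$$
The average is thus
$$\sum_{\substack{t,g,u,v\\ u-v=t-g}}\xi^{(t-g)^2}\;y_{t,v}^\top\,B_t(Z_g(A_g))\,x_{t,u}.$$
As $\xi\to0$, only the terms with $g=t$ and $u=v$ remain. The limit is
$$\sum_{t=1}^k\sum_{u=1}^k y_{t,u}^\top A_tx_{t,u},$$
which is the required direct sum. ∎

*Proof of Theorem 3.* Take disjoint intervals with $\sum_Ip_I=D$, and put $Y_I=Y(J_I(\mathbb C^p))$. By Lemmas 3 and 4, $|Y_I|\ge p_I$. Round both coordinates of each element of $Y_I$ down to a power of two. The result is still in $Y_I$, and at most $ac$ elements round to $(a,c)$. Let $k(a,c)$ count the intervals with $(a,c)\in Y_I$. Then
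$$D\le\sum_{(a,c)}ac\,k(a,c),$$
where the sum is over at most $\lambda^2$ pairs of powers of two. Some pair therefore has $ack\ge D/\lambda^2$, with $k=k(a,c)$.

The $k$ intervals are disjoint, and each contains at least $\max(a,c)$ coordinates. So $k\le n$ and $k\max(a,c)\le N$. Lemma 5 gives the border rank bound. Facts 1 and 2 then give
$$(ack)^{\omega/3}\le2^{\omega(\log a,\log c,\log k)}\le2s,$$
and the bound on $D$ follows. ∎

## C Proofs of Theorems 1 and 4

We first record the standard hard layer.

**Lemma 6.** *Suppose $k\le n$ and $4k\max(a,c)\le N$. There is a causal layer of degree 1 that applies one $a\times c$ weight matrix to $k$ disjoint vectors, and that has $D\ge ack$ and $Q_\varepsilon\ge ack$.*

*Proof.* Take $k$ disjoint intervals of $g=\lfloor n/k\rfloor$ tokens. In each, choose $c$ input coordinates in the first $\lceil g/2\rceil$ tokens and $a$ output coordinates in the last $\lceil g/2\rceil$ tokens. There is room, because $gd/2\ge N/(4k)$. No chosen input comes after a chosen output of the same interval.

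Let $M(A)$ apply $A$ between these coordinates in each interval, and let it be zero elsewhere. Take $\Theta=\{A:\|A\|_2<1\}$. Each interval has $p_I=ac$, so $D\ge ack$. By comparing volumes, a maximal subset of $\Theta$ with pairwise spectral distances greater than $1/2$ has at least $2^{ac}$ elements. By Lemma 2, the decoder reads at least $ac$ bits in each interval. ∎

*Proof of Theorem 4.* Write $\gamma=\gamma(\nu,\mu)$. The point $(\mu,0,0)$ is feasible, so $N\le s^\gamma$. If $D\ge1$, take $a,c,k$ from Theorem 3. Their logarithms to base $2s$ form a feasible point. Hence $D\le\lambda^2(2s)^\gamma$, and Theorem 2 gives the upper bound.

For the lower bound, take a maximizer $(\alpha,\beta,\kappa)$ and fix $0<\eta<1$. Put
$$a=\lfloor s^{(1-\eta)\alpha}\rfloor,\qquad c=\lfloor s^{(1-\eta)\beta}\rfloor,\qquad k=\lfloor s^{(1-\eta)\kappa}\rfloor .$$
Then $k\le n$. For large $s$ we also have $4k\max(a,c)\le4s^{(1-\eta)\mu}\le s^\mu/4\le N$. By Fact 1, the layer of Lemma 6 has training cost at most $s^{1-\eta+o(1)}\le s$. Its reload number and its traffic are at least $ack\ge s^{(1-\eta)\gamma}/8$. Since $\eta$ is arbitrary, the lower bound follows. ∎

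*Proof of Theorem 1.* Part (a) follows by substituting Theorem 3 into Theorem 2. For (b), take $\nu=\mu=1$ in Theorem 4, so that $n=s$ and $d=1$. The point $\alpha=\beta=\kappa=1/\omega$ is feasible because $\omega\ge2$, and it is optimal by Fact 1. Thus $\gamma(1,1)=3/\omega$. ∎

## D Proofs Related to Causal Masking

*Proof of Proposition 1.* Repeat the proof of Lemma 3 with time-stamped graphs, of which there are again finitely many. A path from an input in $I$ to an output in $I$ uses only wires with both ends stamped in $I$. So only those wires contribute to $J_I$ in (1), and there are at least $p_I$ of them. Disjoint intervals have disjoint sets of such wires. ∎

*Proof of Theorem 5.* Split the sequence into chunks of length $b=\lceil\sqrt s\rceil$. After each chunk but the last, run the circuit for $M$ on the inputs seen so far, padded with zeros. This gives the contribution of all earlier chunks to the next one. Compute the masked contributions within each chunk directly. The resulting circuit is online and has $O(ns/b+nb)=O(n\sqrt s)$ wires.

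For the converse, put $b=\lfloor\sqrt{s/2}\rfloor$ and let $A$ be an arbitrary $b\times b$ matrix. Let $W_{ij}=1$ if $i\equiv j\pmod b$, and $W_{ij}=0$ otherwise. The training cost is at most $2n+b^2\le s$. The masked matrix has $\lfloor n/b\rfloor\ge n/(2b)$ disjoint diagonal blocks equal to $\operatorname{tril}A$. Each has $p_I=b(b+1)/2$. Hence $D\ge n(b+1)/4\ge n\sqrt s/6$. ∎

*Proof of Proposition 2.* Write $A_{uv}=f(u-v)$, and $w_{i\alpha}=W_{i,\ell_i+\alpha}$ for $0\le\alpha<q$. Put $z_\beta(l)=\sum_{j:\ell_j=l}w_{j\beta}x_j$. If $\ell_j<\ell_i$ then $j<i$, and if $\ell_j>\ell_i$ then $j>i$. The masked output is therefore
$$y_i=\sum_{\alpha,\beta}w_{i\alpha}\Big[\sum_{l<\ell_i}f(\ell_i-l+\alpha-\beta)\,z_\beta(l)+f(\alpha-\beta)\sum_{j\le i,\ \ell_j=\ell_i}w_{j\beta}x_j\Big].$$
The first inner sum requires $q^2$ Toeplitz products of size at most $r$, which we compute by the FFT. The second requires $q$ prefix sums on each run of equal $\ell_j$. These have linear size and logarithmic depth [25]. Combining the terms takes $O(q^2n)$ wires. ∎

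*Proof of Proposition 3.* Put $m=b^2$. The $m\times m\times m$ tensors of border rank at most $R$ form a variety of dimension at most $3mR$. For $R<m^2/3$ it is a proper subvariety, so it omits some real tensor. Thus there is a real $m\times m$ matrix $S(\theta)$, linear in $\theta\in\mathbb R^m$, for which $y^\top S(\theta)x$ has border rank at least $m^2/3$.

Cut $S(\theta)$ into $b\times b$ tiles $S_1(\theta),\dots,S_{b^2}(\theta)$, and cut the sequence into $2b^2$ chunks of length $b$. For all $t$ and $t'$, let the block of $M(\theta)$ from chunk $2t-1$ to chunk $2t'$ be $S_{t'}(\theta)$. Set all other blocks to zero. The odd block columns of $M$ coincide and the even ones vanish, so the coefficient of each of the $m$ weights has rank at most $b$. Hence $M$ has $mb=n/2$ multipliers.

The mask keeps exactly the blocks with $t'\ge t$. If it has $R$ multipliers, its trilinear form has rank at most $R$. The scaling in (2) then shows that $\sum_ty_t^\top S_t(\theta)x_t$ has border rank at most $R$. Substitute for $x_t$ and $y_t$ the pieces of $x,y\in\mathbb C^m$ indexed by the columns and rows of tile $t$. The result is $y^\top S(\theta)x$. Therefore $R\ge b^4/3\ge n^{4/3}/8$. ∎
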